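# On the feasible set of piecewise affine image registration problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimization methods for image registration often keep their iterates in the open set $X$ of deformations with positive Jacobian determinant. In this paper, we determine the topology of $X$ for continuous piecewise affine deformations of a triangulated simple polygon, with no boundary conditions. We prove that two deformations can be joined inside $X$ if and only if they have the same winding number at every interior vertex. Each component of $X$ is diffeomorphic to $S^1\times\mathbb R^{n-1}$, where $n$ is the number of unknowns. On the standard triangulation of an $N\times N$ grid there are $N^{2N}e^{O(N)}$ components, and refinement never merges two of them. For suitable smooth images, the multilevel Gauss-Newton method jumps from the identity into any prescribed component of the coarsest level and stops there. A test on the boundary triangles excludes exactly the jumps that leave the component of the identity.

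**Keywords** Image registration · Jacobian constraint · Simplexwise linear maps · Multilevel strategy · Gauss-Newton method

## 1 Introduction

In image registration, a template $T$ is deformed until it resembles a reference $R$ on a domain $\Omega\subset\mathbb R^2$. Writing the deformation as $y(x)=x+u(x)$, one solves

$$\min_{u\in X}\ J(u)\equiv\frac12\int_\Omega\big(T(x+u(x))-R(x)\big)^2\,dx+\lambda S(u),\tag{1}$$

where $S$ is a regularizer, $\lambda>0$, and

$$X=\{u\in\mathcal V:\ \det\nabla y>0\}\tag{2}$$

for a finite-dimensional space $\mathcal V$ of displacement fields.

Chen, Grapiglia, Yuan and Zhang [8] treat such problems by Gauss-Newton methods on nested spaces, starting from $u=0$ and imposing no boundary condition. Their line search halves the step until the trial point gives sufficient decrease and belongs to $X$. It does not examine the segment leading to that point, and their convergence analysis uses only that $X$ is open. This suggests a question. *What are the connected components of $X$, what shape do they have, and in which of them can the method end?*

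For homeomorphisms with a fixed boundary, the topological part of the question is classical. Extending work of Cairns [6], Bloch, Connelly and Henderson [3] proved that the simplexwise linear homeomorphisms of a convex polygon that fix its boundary form a space homeomorphic to a Euclidean space; see also Cerf [7]. For a fixed nonconvex boundary, the space can be disconnected [2] or have nontrivial higher homotopy groups [18]. Geodesic triangulations of flat tori and of negatively curved surfaces are treated in [13, 19].

These results do not describe (2), because a feasible map can wrap the triangles at a vertex several times around its image. Such branch points are a known difficulty in mesh processing [14, 16]. The patterns in which they can occur follow from the theory of branched circle packings, due to Bowers [4] and Dubejko [11]. To our knowledge, it was not known whether the maps with a given pattern form a connected set. F. Luo [17] raised a related question about polyhedral metrics with prescribed cone angles on closed surfaces.

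In this paper, we answer the question for continuous piecewise affine fields on any triangulated simple polygon with free boundary. The branching pattern is a complete invariant, and every component is the product of a circle and a Euclidean space (Theorem 1). The proof compares deformations with assignments of directions to the edges. Most assignments come from no deformation, since they violate a nonlinear closing condition at the interior vertices [10]. We show that dropping these conditions does not change the homotopy type.

Section 2 contains this classification. In Section 3, we count the components on a regular grid and derive the consequences for the methods of [8]. Section 4 lists some open questions.

## 2 The feasible set

Throughout the paper, we make the following assumptions.

**H1** $\bar\Omega\subset\mathbb R^2$ is a simple polygon with a conforming triangulation $\mathcal K$.

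**H2** $\mathcal V$ consists of all continuous fields $u:\bar\Omega\to\mathbb R^2$ that are affine on each triangle.

Let $V$, $V^\circ$, $E$ and $F$ be the sets of vertices, interior vertices, edges and triangles. Thus $n=\dim\mathcal V=2|V|$. We identify $u$ with $y$ and write $y_a=p_a+iq_a\in\mathbb C$ for $a\in V$. A triple $(a,b,c)$ always lists a triangle counterclockwise, and it also denotes the *corner* of that triangle at $a$. Then $y\in X$ if and only if

$$[p,q]_\tau\equiv q_a(p_c-p_b)+q_b(p_a-p_c)+q_c(p_b-p_a)>0\quad\text{for all }\tau=(a,b,c)\in F.\tag{3}$$

We shall use the following fact twice.

**(G)** A function on the corners with values in an abelian group has the form $(a,b,c)\mapsto m_{ac}-m_{ab}$, for some function $m$ on $E$, if and only if it sums to zero over every triangle and around every interior vertex. The function $m$ is unique up to a constant.

Indeed, joining the midpoints of $ab$ and $ac$ for every corner gives a connected plane graph. By H1, its bounded faces correspond to the triangles and the interior vertices, and their boundaries generate all cycles.

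### 2.1 Winding numbers and angle structures

For $y\in X$, the angles of the image triangles at $v\in V^\circ$ add up to $2\pi w_v$, where the *winding number* $w_v$ is a positive integer. Given $w:V^\circ\to\{1,2,\dots\}$, let $X_w$ be the set of feasible maps with these winding numbers. By continuity, $X_w$ is open and closed in $X$. The identity belongs to $X_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

Let $\mathcal A_w$ be the convex set of *angle structures*. These are the positive functions $\alpha$ on the corners that sum to $\pi$ over each triangle and to $2\pi w_v$ around each $v\in V^\circ$.

Consider a simple cycle $v_1,\dots,v_\ell$ of $\mathcal K$, and let $I$ be the set of vertices strictly inside it. The cycle encloses $2|I|+\ell-2$ triangles. Hence, if $\alpha\in\mathcal A_w$ and $\beta_j$ is the sum of the enclosed angles at $v_j$, then

$$\sum_{j=1}^{\ell}(\pi-\beta_j)=2\pi+2\pi\sum_{v\in I}(w_v-1).\tag{4}$$

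For $I\subset V^\circ$, let $F(I)$ be the set of triangles with a vertex in $I$, and put $w(I)=\sum_{v\in I}w_v$. We call $w$ *admissible* if

$$2w(I)<|F(I)|\quad\text{for every nonempty }I\subset V^\circ.\tag{5}$$

Conditions of this type are standard in circle packing [4, 9, 11], and the first lemma is not new. We give a short proof.

**Lemma 1** *The set $\mathcal A_w$ is nonempty if and only if $w$ is admissible.*

*Proof* Let $F^\circ(I)$ be the set of triangles with all their vertices in $I$. If $\emptyset\ne I\subset V^\circ$, some triangle has vertices both inside and outside $I$. Adding the angles at the vertices of $I$, we see that $\mathcal A_w\neq\emptyset$ implies

$$|F^\circ(I)|<2w(I)<|F(I)|.$$

This proves necessity. Applied to the angles of $\mathcal K$ itself, it also gives $|F^\circ(I)|<2|I|$.

Now let $w$ be admissible. For $t\in\mathbb R^V$ vanishing on the boundary, define

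$$\Phi(t)=\sum_{\tau\in F}\log\sum_{v\in\tau}e^{t_v}-2\sum_{v\in V^\circ}w_vt_v .$$

Put $I_s^\pm=\{v:\pm t_v>s\}$. Bounding each logarithm from below by $\max_{v\in\tau}t_v$, we obtain

$$\Phi(t)\ge\int_0^\infty\big(|F(I_s^+)|-2w(I_s^+)\big)\,ds+\int_0^\infty\big(2w(I_s^-)-|F^\circ(I_s^-)|\big)\,ds\ge\|t\|_\infty ,$$

because each integrand is at least $1$ when its vertex set is nonempty. Thus $\Phi$ has a minimizer $t$. The equations $\nabla\Phi(t)=0$ say that $\alpha_{abc}=\pi e^{t_a}/(e^{t_a}+e^{t_b}+e^{t_c})$ belongs to $\mathcal A_w$. □

### 2.2 Direction fields

A *direction field* $z$ assigns a unit complex number $z_{ab}=-z_{ba}$ to each oriented edge, in such a way that

$$z_{ac}=e^{i\alpha_{abc}}z_{ab}\quad\text{with }\alpha_{abc}=\alpha_{abc}(z)\in(0,\pi)$$

at every corner. The three angles of a triangle add up to $\pi$ modulo $2\pi$, and hence to $\pi$. The angles around an interior vertex add up to a positive multiple of $2\pi$. Thus $\alpha(z)\in\mathcal A_w$ for some $w$.

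The direction fields form an open subset $\mathcal D$ of the torus $(S^1)^E$. Let $\mathcal D_w$ be the open subset on which $\alpha(z)\in\mathcal A_w$. Every feasible map has a direction field, given by the continuous map

$$\Psi:X_w\to\mathcal D_w,\qquad\Psi(y)_{ab}=\frac{y_b-y_a}{|y_b-y_a|}.$$

Our goal is to prove that $\Psi$ is a homotopy equivalence. Its target is easy to describe.

**Lemma 2** *For any oriented edge $e_0$, the map $z\mapsto(\alpha(z),z_{e_0})$ is a homeomorphism from $\mathcal D_w$ onto $\mathcal A_w\times S^1$.*

*Proof* Let $z^0$ and $\alpha^0$ be the directions and angles of the identity map. Write $z_e=z_e^0e^{im_e}$ with $m:E\to\mathbb R/2\pi\mathbb Z$. For $\alpha\in\mathcal A_w$, the equation $\alpha(z)=\alpha$ reads

$$m_{ac}-m_{ab}=\alpha_{abc}-\alpha^0_{abc}\pmod{2\pi}.$$

By (G), it has exactly one solution for each value of $m_{e_0}$. This solution is obtained by summing along fixed paths, so it depends continuously on the data. □

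We compare $X_w$ and $\mathcal D_w$ on pieces where the horizontal orientations of the edges are prescribed. For $z\in\mathcal D$, define the open sets

$$U(z)=\{z'\in\mathcal D:\ \operatorname{Re}z'_{ab}>0\text{ whenever }\operatorname{Re}z_{ab}>0\},$$

$$C(z)=\{p\in\mathbb R^V:\ p_b>p_a\text{ whenever }\operatorname{Re}z_{ab}>0\}.$$

An edge is *vertical* if $\operatorname{Re}z_e=0$. Since all angles lie in $(0,\pi)$, a triangle has at most one vertical edge.

**Lemma 3** *If $z\in\mathcal D_w$, then $U(z)$ is contractible and contained in $\mathcal D_w$.*

*Proof* Put $\alpha=\alpha(z)$. For a nonvertical edge $e$, let $I_e$ be the largest open interval around $0$ on which $\delta\mapsto\operatorname{Re}(z_ee^{i\delta})$ does not vanish. It has length $\pi$. Let $\Delta\subset\mathbb R^E$ be the open convex set defined by $\delta_e\in I_e$ for all nonvertical edges and

$$0<\alpha_{abc}+\delta_{ac}-\delta_{ab}<\pi\quad\text{for all corners}.\tag{6}$$

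The local homeomorphism $\delta\mapsto ze^{i\delta}$ maps $\Delta$ into $U(z)$. It also maps $\Delta$ into $\mathcal D_w$, since the differences in (6) cancel around each interior vertex. It therefore suffices to show that each $z'\in U(z)$ has exactly one preimage in $\Delta$.

Put $\alpha'=\alpha(z')$. If $z'=ze^{i\delta}$, condition (6) is equivalent to

$$\alpha_{abc}+\delta_{ac}-\delta_{ab}=\alpha'_{abc}.\tag{7}$$

For a nonvertical edge, there is a unique $\delta_e\in I_e$ with $z'_e=z_ee^{i\delta_e}$. Suppose that $ab$ and $ac$ are both nonvertical. As the two variables range over $I_{ab}\times I_{ac}$, the left side of (7) covers an open interval of length $2\pi$. This interval contains $\alpha_{abc}$ and has its endpoints in $\pi\mathbb Z$, so it is $(-\pi,\pi)$ or $(0,2\pi)$. Since (7) holds modulo $2\pi$ and $\alpha'_{abc}\in(0,\pi)$, it holds exactly.

Now suppose that $ab$ is vertical. Then (7) forces

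$$\delta_{ab}=(\alpha_{abc}+\delta_{ac})-\alpha'_{abc}.$$

Here $\alpha_{abc}+\delta_{ac}\in(0,\pi)$, because $\delta_{ac}\in I_{ac}$. Hence $\delta_{ab}$ is the argument of $z'_{ab}/z_{ab}$ in $(-\pi,\pi)$, and two triangles sharing $ab$ give the same value. Equation (7) now holds at the corners $a$ and $c$ of the triangle. It follows at $b$, since both sides sum to $\pi$ over the three corners. □

### 2.3 Recovering a deformation from its signs

We construct the two coordinates of a deformation one after the other. The next lemma provides the first coordinate.

**Lemma 4** *For every $z\in\mathcal D$, the convex set $C(z)$ is nonempty.*

*Proof* Direct each nonvertical edge so that $\operatorname{Re}z_{ab}>0$. If the resulting graph is acyclic, a topological ordering gives a point of $C(z)$.

Otherwise, there is a simple directed cycle. List its vertices $v_1,\dots,v_\ell$ counterclockwise. The directions $z_{v_jv_{j+1}}$ all lie in one open half-plane, so they have arguments $\theta_j$ in a common open interval of length $\pi$. With $\beta_j$ as in (4), we have

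$$\pi-\beta_j\equiv\theta_j-\theta_{j-1}\pmod{2\pi}.$$

The left side is less than $\pi$ and the right side is greater than $-\pi$. Therefore $\pi-\beta_j\le\theta_j-\theta_{j-1}$. Summing gives $\sum_j(\pi-\beta_j)\le0$, which contradicts (4). □

The following lemma is the main step: *every* first coordinate with the right signs can be completed to a feasible map. For plane embeddings, results of this kind appear in [12, 21]. The counting of sign changes is familiar from [15]. To allow branch points, we integrate a certificate of infeasibility twice and show that the support of the resulting function violates (5).

**Lemma 5** *Let $z\in\mathcal D_w$ and $p\in C(z)$. Then there exists $q\in\mathbb R^V$ such that $[p,q]_\tau>0$ for all $\tau\in F$.*

*Proof* We divide the argument into four steps.

*Step 1: middle vertices.* Call an edge $ab$ *tied* if $p_a=p_b$. A tied edge is vertical, so each triangle has at most one. If an interior tied edge $ab$ has opposite vertices $c$ and $d$, then $\operatorname{Re}z_{ac}$ and $\operatorname{Re}z_{ad}$ have opposite signs. Hence $p_a$ lies strictly between $p_c$ and $p_d$.

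Choose an injective $p'\in\mathbb R^V$ that preserves all strict inequalities between the values of $p$. Let $\operatorname{mid}(\tau)$ be the vertex of $\tau$ with the middle value of $p'$. If $\tau$ has a tied edge, then $\operatorname{mid}(\tau)$ is one of its ends. We claim that

$$|\{\tau:\operatorname{mid}(\tau)=v\}|=2w_v\quad\text{for every }v\in V^\circ.\tag{8}$$

The left side counts the sign changes of $p'_b-p'_v$ as $b$ goes around $v$. Meanwhile, $z_{vb}$ makes $w_v$ counterclockwise turns in steps smaller than $\pi$, so it crosses the imaginary axis $2w_v$ times. Each crossing occurs either between two consecutive edges whose real parts have opposite signs, or at a vertical edge whose two neighbors have this property. In both cases it contributes exactly one sign change, and there are no others. This proves (8).

*Step 2: integrating a certificate.* Suppose that no $q$ exists. By Gordan's theorem of the alternative, there are numbers $\mu_\tau\ge0$, not all zero, such that $\sum_\tau\mu_\tau[p,q]_\tau=0$ for all $q$. By (3), this means that

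$$\sum_{\tau=(a,b,c)}\mu_\tau(p_c-p_b)=0\quad\text{for each fixed }a\in V.\tag{9}$$

The corner function $\mu_\tau(p_c-p_b)$ also sums to zero over each triangle. Thus (G) gives $m:E\to\mathbb R$ with

$$m_{ac}-m_{ab}=\mu_\tau(p_c-p_b).\tag{10}$$

At a boundary vertex, (9) says that $m$ takes the same value on the two boundary edges. We may therefore assume that $m=0$ on all boundary edges.

By (10), the number $\nu_\tau=m_{ab}-\mu_\tau(p_a+p_b)$ is the same for the three edges of $\tau$. With $\phi_\tau(t)=\mu_\tau t^2+\nu_\tau t$, we have

$$m_{ab}(p_b-p_a)=\phi_\tau(p_b)-\phi_\tau(p_a).$$

These quantities sum to zero around each triangle. As $\Omega$ is simply connected, there is $f:V\to\mathbb R$ with

$$f_b-f_a=m_{ab}(p_b-p_a)\quad\text{on every edge}.\tag{11}$$

The function $f$ is constant on the boundary, and we take this constant to be zero.

*Step 3: convexity.* On the vertices of $\tau$, the function $f$ equals $\phi_\tau(p)$ plus a constant. This gives the following identities.

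(a) If $\tau$ has vertices with $p_r<p_v<p_s$, and $p_v=\theta p_r+(1-\theta)p_s$, then

$$\theta f_r+(1-\theta)f_s-f_v=\mu_\tau(p_v-p_r)(p_s-p_v)\ge0 .$$

If instead $\tau$ has a tied edge $ab$ and third vertex $c$, then (10) and (11) give $f_a=f_b$ and

$$f_c=f_a+m_{ab}(p_c-p_a)+\mu_\tau(p_c-p_a)^2.$$

There are two cases.

(b) If $ab$ is shared with a triangle $\tau'$ with third vertex $d$, and $p_a=\theta p_c+(1-\theta)p_d$, then

$$\theta f_c+(1-\theta)f_d-f_a=\theta\mu_\tau(p_c-p_a)^2+(1-\theta)\mu_{\tau'}(p_d-p_a)^2\ge0 .$$

(c) If $ab$ is a boundary edge, then $f_c=\mu_\tau(p_c-p_a)^2\ge0$.

In (a) and (b), we have $0<\theta<1$.

*Step 4: the function $f$ vanishes.* Suppose that $\max f>0$, and choose a maximizer $v$ with the largest value of $p$. Then $v$ is interior, so it is the middle vertex of some triangle by (8). By (a) or (b), $f_v$ is at most a strict convex combination of two values of $f$, one of which is taken at a vertex with larger $p$. That vertex is also a maximizer, a contradiction. Hence $f\le0$.

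Let $I=\{v:f_v<0\}\subset V^\circ$. We claim that $\operatorname{mid}(\tau)\in I$ for every $\tau\in F(I)$. If $\tau$ has no tied edge, this follows from (a) and $f\le0$. If $\tau$ has a tied edge $ab$, the claim can fail only when $f_a=f_b=0$ and $f_c<0$. This is excluded by (b) or (c).

Combining the claim with (8), we get $|F(I)|\le2w(I)$. On the other hand, $w$ is admissible by Lemma 1, since $\alpha(z)\in\mathcal A_w$. Thus $I=\emptyset$ and $f=0$. Identities (a)–(c) now give $\mu_\tau=0$ for every $\tau$, which is the desired contradiction. □

### 2.4 Classification of the components

We need two results from topology.

* **McCord [20].** Let $g:Y\to Z$ be continuous. Let $\mathcal U$ be an open cover of $Z$ in which the intersection of any two members is a union of members. If $g^{-1}(U)\to U$ is a weak homotopy equivalence for every $U\in\mathcal U$, then so is $g$.
* **Stallings [22].** The product of two contractible smooth manifolds without boundary, of positive dimensions adding up to $k\ge5$, is diffeomorphic to $\mathbb R^k$.

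As in [1, 3, 7], we also use that (3) is a convex condition on one coordinate when the other is fixed.

**Theorem 1** *Suppose that H1 and H2 hold. The connected components of $X$ are exactly the sets $X_w$ with $w$ admissible. For each of them, the direction of any fixed edge defines a homotopy equivalence $X_w\to S^1$, and $X_w$ is diffeomorphic to $S^1\times\mathbb R^{n-1}$.*

*Proof* If $w$ is not admissible, then $X_w=\emptyset$ by Lemma 1. Let $w$ be admissible. By Lemmas 1 and 2, the map $z\mapsto z_{e_0}$ is a homotopy equivalence from $\mathcal D_w$ to $S^1$.

By Lemma 3, the sets $U(z)$ with $z\in\mathcal D_w$ form a cover of $\mathcal D_w$ by contractible open sets. If $z'\in U(z)$, then $z'\in U(z')\subset U(z)$. Hence the intersection of two members is a union of members. Lemma 3 also shows that a feasible map with $p\in C(z)$ has winding numbers $w$. Therefore

$$\Psi^{-1}(U(z))=\{(p,q):\ p\in C(z),\ [p,q]_\tau>0\text{ for all }\tau\}.\tag{12}$$

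The base $C(z)$ is convex and nonempty by Lemma 4. The fiber over each $p$ is convex and nonempty by Lemma 5. A vector $q$ that is feasible for $p$ remains feasible near $p$, so a partition of unity gives a continuous feasible choice $q(p)$. Moving $q$ linearly to $q(p)$ deforms (12) onto a graph over $C(z)$. Thus (12) is contractible.

By McCord's theorem, $\Psi$ is a weak homotopy equivalence. Since both spaces are manifolds, it is a homotopy equivalence. In particular, $X_w$ is nonempty and connected. Being open and closed in $X$, it is a component.

Finally, write $e_0=ab$ and let $Y=\{y\in X_w:y_a=0,\ y_b=1\}$, an open subset of $\mathbb R^{n-4}$. The map $(\zeta,r,\xi,y)\mapsto\xi+e^r\zeta y$ is a diffeomorphism

$$S^1\times\mathbb R\times\mathbb C\times Y\to X_w,$$

under which the direction of $e_0$ becomes the projection onto $S^1$. This projection is a homotopy equivalence, so $Y$ is contractible. As $n\ge6$, Stallings' theorem shows that $\mathbb R^3\times Y$ is diffeomorphic to $\mathbb R^{n-1}$. □

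*Remark 1* The component $X_{\mathbf 1}$ consists of the feasible maps that are locally injective in the interior of $\Omega$. By Theorem 1, each of them can be deformed to the identity without collapsing a triangle and without refining the mesh, even if its image overlaps itself.

## 3 Consequences for registration

### 3.1 The number of components

The *standard $N\times N$ grid* has vertices $\{0,\dots,N\}^2$, and each square is cut by its diagonal in the direction $(1,1)$.

**Theorem 2** *Under H2, the number $c_N$ of components of $X$ on the standard $N\times N$ grid, $N\ge2$, satisfies*

$$N!\,(N-1)!\ \le\ c_N\ \le\ (eN/2)^{2N}.$$

*Proof* By Theorem 1, we must count the admissible $w$. An interior vertex lies in six triangles, so (5) gives $w_v\le2$. Let $k$ be the number of vertices with $w_v=2$. Taking $I=V^\circ$ in (5), we get $2(N-1)^2+2k<2N^2-2$, that is, $k\le2N-3$. Hence

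$$c_N\le\sum_{k\le2N-3}\binom{(N-1)^2}{k}\le\left(\frac{e(N-1)^2}{2N-3}\right)^{2N-3}\le(eN/2)^{2N}.$$

For the lower bound, choose at most one interior vertex on each diagonal line $x_1-x_2=\text{const}$. Put $w_v=2$ at the chosen vertices and $w_v=1$ elsewhere. The diagonals contain $1,2,\dots,N-1,\dots,2,1$ interior vertices, so there are $N!\,(N-1)!$ choices. We check that each is admissible.

Let a nonempty $I\subset V^\circ$ meet $d$ diagonals, so that $w(I)\le|I|+d$. Label each square by its lower left vertex. The following triangles are distinct and belong to $F(I)$:

* both triangles of the square $v$, for each $v\in I$;
* both triangles of the square $v-(1,1)$, where $v$ is the lowest point of $I$ on one of the $d$ diagonals;
* the lower triangle of the square $v-(1,0)$, for one $v\in I$ minimizing $v_1-v_2$.

Thus $|F(I)|\ge2|I|+2d+1>2w(I)$. □

A barrier on the determinant, as used in hyperelastic models [5], produces a local minimizer in every component.

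**Corollary 1** *Suppose that H1 and H2 hold, $T$ is continuous with compact support, and $R\in L^2(\Omega)$. Let*

$$S(u)=\int_\Omega\big(|\nabla u|^2+\chi(\det\nabla y)\big)\,dx,$$

*where $\chi\ge0$ is continuous on $(0,\infty)$ and $\chi(t)\to\infty$ as $t\to0$. Then $J$ attains its infimum on each component of $X$. On the standard grid, it has at least $N!\,(N-1)!$ local minimizers.*

*Proof* Let $\{u_k\}$ be a minimizing sequence in $X_w$, and fix a vertex $a$. Since $S(u_k)$ is bounded, the gradients are bounded and the determinants are bounded away from zero. Along a subsequence, $u_k-u_k(a)$ therefore converges to some $\bar u\in X_w$.

If $u_k(a)$ has a bounded subsequence, a limit point is a minimizer. Otherwise, $T(x+u_k(x))=0$ on $\Omega$ for large $k$. The infimum is then $\frac12\|R\|_{L^2}^2+\lambda S(\bar u)$, and any sufficiently distant translate of $\bar u$ attains it. □

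### 3.2 The multilevel Gauss-Newton method

Let $\mathcal K_0,\dots,\mathcal K_L$ be triangulations satisfying H1, each a subdivision of the previous one. Denote by $\mathcal V_l$ the spaces given by H2, and by $X^l$ their feasible sets. Prolongation is the inclusion $\mathcal V_l\subset\mathcal V_{l+1}$.

**Corollary 2** *Prolongation sends distinct components of $X^l$ into distinct components of $X^{l+1}$, each by a homotopy equivalence.*

*Proof* Subdivision preserves the angle sums at the old vertices, and the new interior vertices have angle sum $2\pi$. It also preserves the direction of any part of an old edge. Both claims now follow from Theorem 1. □

Thus a branch point created on a coarse level cannot be removed by a continuous feasible motion on any finer level. We now show that the line search can create any admissible pattern of branch points.

Let $S$ be twice continuously differentiable on $X^L$. The Gauss-Newton matrix is the form

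$$H(u)[\varphi,\varphi]=\int_\Omega\big(\nabla T(x+u)\cdot\varphi\big)^2dx+\lambda\Sigma(u)[\varphi,\varphi],$$

where $\Sigma(u)$ is any positive semidefinite approximation of $S''(u)$ that does not depend on the images.

Let $\omega_1,\dots,\omega_6$ be the integer points $(j,k)$ with $j,k\ge1$ and $j+k\le4$. No nonzero polynomial of degree at most two vanishes at all of them. Call $u^*\in X^0$ *generic* if $(\nabla y^*)^{\top}\omega_j\ne\omega_k$ on every triangle, for all $j$ and $k$. For any $y\in X^0$, the map $ty$ is generic for all but finitely many $t>0$. Hence generic points are dense in every component.

**Theorem 3** *In this setting, let $\lambda>0$ and let $u^*\in X^0$ be generic. There exist $T\in C_c^\infty(\mathbb R^2)$ and $R\in C_c^\infty(\Omega)$ with the following properties.*

1. *On level $0$, the Gauss-Newton direction at $u=0$ is $u^*$, and the unit step passes the Armijo and feasibility tests.*
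2. *On every level, $u^*$ is a critical point of $J$ with positive definite Hessian.*

*Consequently, each of the four multilevel methods of [8] returns $u^*$, provided its stopping test allows the first iteration to take place.*

*Proof* Choose $T$ equal to $\sum_je^{\omega_j\cdot x}$ near $\bar\Omega\cup y^*(\bar\Omega)$. Let $\mathcal Q$ be the space of symmetric $2\times2$ matrix fields that are polynomials of degree at most two on each triangle of $\mathcal K_L$. On $\mathcal W=\mathbb R\times\mathcal V_0\times\mathcal V_L\times\mathcal Q$, define the linear map

$$\Lambda(\kappa,\varphi,\psi,Q)=\kappa\,(T\circ y^*-T)+\nabla T\cdot\varphi+(\nabla T\circ y^*)\cdot\psi+\operatorname{tr}\big((\nabla^2T\circ y^*)Q\big).$$

We claim that $\Lambda$ is injective. On a triangle of $\mathcal K_L$, its value is

$$\sum_j(\omega_j\cdot\varphi-\kappa)\,e^{\omega_j\cdot x}+\sum_j\big(\kappa+\omega_j\cdot\psi+\omega_j^{\top}Q\omega_j\big)\,e^{\omega_j\cdot y^*(x)}.$$

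The twelve exponents have distinct linear parts, because $u^*$ is generic and $\nabla y^*$ is invertible. Such exponentials are linearly independent over the polynomials. If the sum vanishes, all twelve coefficients therefore vanish. By the choice of the $\omega_j$, this gives $\kappa=0$, $\varphi=\psi=0$ and $Q=0$, as claimed. In particular, $H(0)$ is positive definite on $\mathcal V_0$, and $H(u^*)$ is positive definite on $\mathcal V_L$.

Since $\mathcal W$ is finite-dimensional and $\Lambda$ is injective, every linear functional on $\mathcal W$ has the form $\int_\Omega R\,\Lambda(\cdot)\,dx$ for some $R\in C_c^\infty(\Omega)$. Consider the four quantities

$$J(u^*)-J(0),\qquad J'(0)\varphi,\qquad J'(u^*)\psi,\qquad J''(u^*)[\psi,\psi].$$

Each is a term independent of $R$ minus the value of this functional at, respectively,

$$(1,0,0,0),\qquad(0,\varphi,0,0),\qquad(0,0,\psi,0),\qquad(0,0,0,\psi\psi^{\top}).$$

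As $H$ does not depend on $R$, we can choose $R$ so that

$$J(u^*)-J(0)=-H(0)[u^*,u^*],\qquad J'(0)\varphi=-H(0)[u^*,\varphi],\qquad J'(u^*)\psi=0$$

for all $\varphi\in\mathcal V_0$ and $\psi\in\mathcal V_L$. We can also require the functional to equal $-K\int_\Omega\operatorname{tr}Q\,dx$ on $\mathcal Q$. This contributes $K\|\psi\|^2_{L^2}$ to $J''(u^*)[\psi,\psi]$, so property 2 holds for large $K$.

The second equation says that the Gauss-Newton direction at $0$ is $u^*$. The first gives $J(u^*)-J(0)=J'(0)u^*<0$, so the Armijo test holds for every parameter $\eta\in(0,1)$. Since $u^*\in X^0$, property 1 follows.

From then on, the gradient vanishes on every level. All later Gauss-Newton steps and subspace steps are therefore zero. □

*Remark 2* The reference image in this proof is artificial and may have large amplitude. We do not claim that such jumps occurred in the experiments of [8]. The theorem shows that they are not excluded by the determinant test, even when $S$ tends to infinity at the boundary of $X$.

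### 3.3 A safeguard for the line search

Theorem 1 reduces membership in the component of the identity to a single equation.

**Corollary 3** *Suppose that H1 and H2 hold. For $y\in X$, let $\beta_v$ be the sum of the angles of the image triangles at the boundary vertex $v$. Then $y$ can be joined to the identity inside $X$ if and only if*

$$\sum_{v\in V\setminus V^\circ}(\pi-\beta_v)=2\pi.\tag{13}$$

*Otherwise, the sum is at least $4\pi$.*

*Proof* Apply (4) to the boundary cycle. Since all $w_v\ge1$, the sum equals $2\pi$ if $w=\mathbf 1$ and is at least $4\pi$ otherwise. By Theorem 1, $X_{\mathbf 1}$ is the component of the identity. □

On the standard grid, (13) costs $O(N)$ operations, compared with $O(N^2)$ for the determinants. Applying it to every trial point amounts to running Algorithm A of [8] on the open set $X_{\mathbf 1}$. Since balls are connected, a point of $X_{\mathbf 1}$ has the same distance to the complement of $X_{\mathbf 1}$ as to the complement of $X$. Hence the complexity and convergence theorems of [8] remain valid, under their assumptions and with the same constants. The test guarantees local injectivity in the interior, but not global injectivity.

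## 4 Conclusion

For continuous piecewise affine deformations of a simple polygon with free boundary, the components of the set $\{\det\nabla y>0\}$ are classified by the winding numbers at the interior vertices. Each component is diffeomorphic to $S^1\times\mathbb R^{n-1}$. On the standard grid their number is $N^{2N}e^{O(N)}$. For suitable images, a line search that tests only the trial point can enter any of them, and one angle sum along the boundary detects when it leaves the component of the identity.

Some questions remain open. Discretizations that tie certain vertices to averages of others, as in [5], give linear slices of $X$. Winding numbers still separate such a slice, but our classification does not cover it. The proof also relies on the determinant being bilinear, so it does not extend directly to three dimensions. Finally, we have not bounded the number of straight segments needed to join two points of the same component.
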